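\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\val}{\mathsf{v}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\qed}{\phantom{.} \hfill $\square$}

\begin{document}

\title{The Minimum Distance of Quasi-Cyclic Structured LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

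\begin{abstract}
We consider binary LDPC codes of length $n$ with a parity-check matrix $[\bC \,\vert\, \bM]$, where $\bC$ is the $m\times m$ incidence matrix of a cycle and $\bM$ has fixed column weight $r\geq 3$ and no zero row. We ask how much minimum distance is lost by making such a code quasi-cyclic with circulant size $z$. For a fixed ratio $n/m\geq 1+1/r$, and for every common divisor $z\leq m/r$ of $n$ and $m$, we show that the best minimum distance is
\[\min\left\{n^{\frac{r-2}{r}},\ (n/z)^{\frac{r-2}{r-1}}\right\}\]
up to a factor $O(\log^{r-1}n)$. Up to this factor, quasi-cyclicity is therefore free exactly as long as $z\leq n^{1/r}$. The exponent $\frac{r-2}{r-1}$, which appeared in an upper bound of Arnault, Gaborit, Rozendaal, Saussay and Z\'emor, turns out to be the true exponent for large circulants, when distance is measured against the size of the base matrix.
\end{abstract}

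\section{Introduction}

This note is about binary codes with a parity-check matrix $[\bC \,\vert\, \bM]$, in which $\bC$ is the circulant incidence matrix of a cycle and all columns of $\bM$ have weight $r\geq3$. The cycle provides a linear-time encoder, at the price of a sublinear minimum distance. At constant rate, Tillich and Z\'emor \cite{TZ06} showed that the distance is typically $\Omega(n^{(r-2)/r})$ and always $O(n^{(r-1)/r})$; see \cite{KU98,BMS09} for turbo-like analogues. Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{A25} lowered the upper bound to $O(n^{\frac{r-2}{r-1}+\epsilon})$ by studying \emph{quasi-collisions}, which are entries of $\bM$ lying close together on the cycle. The hypergraph Moore bound \cite{NV08,B26} now gives $O(n^{(r-2)/r}\log n)$ in a few lines (Proposition~\ref{prop:moore}). So $\frac{r-2}{r-1}$ is not the right exponent for an unrestricted matrix $\bM$. We show that it is the right exponent for another question.

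Rotating the rows of $\bC$ only permutes its columns. It is natural to ask that $\bM$ share part of this symmetry, namely invariance under a group of $z$ rotations. The code is then quasi-cyclic, and is described by a base matrix that is $z$ times smaller in each direction. Quasi-cyclic repeat-accumulate codes go back to Tanner \cite{T99}, and the codes of the DVB-S2 standard are built in essentially this way, with $z=360$ and irregular column weights. \emph{How large can $z$ be before the minimum distance suffers, and what happens afterwards?}

To our knowledge this has not been studied asymptotically. The determinant bounds of MacKay and Davey \cite{MD01} and of Smarandache and Vontobel \cite{SV12} cap the distance of a quasi-cyclic code independently of $z$. They have been evaluated numerically on standardised codes \cite{Bu16}, and the first was recently shown to be attained by full arrays of large circulant permutation matrices \cite{K26}. The general estimate they give for bounded column weight is, however, exponential in the number of rows of the base matrix. Closest in spirit is the work of Boutros and Z\'emor \cite{BZ06}, who showed that turbo codes with two branches can be made quasi-cyclic while keeping their logarithmic distance.

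We answer the question up to a polylogarithmic factor. At constant rate the threshold is $z=n^{1/r}$. Beyond it, the best distance is about $(n/z)^{\frac{r-2}{r-1}}$, which is sublinear even in the length $n/z$ of the \emph{base} code. The upper bound combines quasi-collisions with the determinant construction of \cite{MD01,SV12}. The lower bound comes from a random code and needs no arithmetic assumption on $z$: in particular it covers powers of $2$ and highly composite circulant sizes.

\section{Quasi-cyclic structured LDPC codes: Main theorem}

Following \cite{A25}, an \emph{$(n,m,r)$-structured code} is the binary code defined by an $m\times n$ parity-check matrix $\bH=[\bC\,\vert\,\bM]$ of the following form. Rows are indexed by $\Z_m$. For $h\in\Z_m$, column $h$ of $\bC$ has support $\{h,h+1\}$. The $n-m$ columns of $\bM$ have weight $r$, and no row of $\bM$ is zero.

Suppose that $m=az$ and $n-m=bz$. We say that the code is \emph{$z$-quasi-cyclic} if the columns of $\bM$ form $b$ groups of size $z$, each consisting of one column and its cyclic shifts by $a,2a,\dots,(z-1)a$ positions. Once its rows and columns are reordered, $\bH$ is then an $a\times(a+b)$ array of $z\times z$ circulants. The absence of zero rows forces $rb\geq a$. Throughout, implied constants depend only on $r$.

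\begin{theorem}
\label{thm:main}
Fix $r\geq3$. Let $a,b,z$ be positive integers with $r\leq a\leq rb$, let $m=az$ and $n=(a+b)z$, and put
\[D=\min\left\{\frac{m}{(n-m)^{2/r}},\ \frac{a}{b^{1/(r-1)}}\right\}.\]
\begin{enumerate}
\item[(i)] Every $z$-quasi-cyclic $(n,m,r)$-structured code has $d_{\min}=O\big((1+D)\log^{r-1}m\big)$.
\item[(ii)] Some $z$-quasi-cyclic $(n,m,r)$-structured code has $d_{\min}=\Omega(D)$, with all rows of $\bM$ of weight at most $4rb/a$.
\end{enumerate}
\end{theorem}

The first term of $D$ is the smaller one exactly when $z^r<n-m$. If $n/m$ is fixed and $z=n^{\alpha+o(1)}$ with $0\leq\alpha<1$, the best minimum distance is thus $n^{\delta+o(1)}$, where
\[\delta=\begin{cases}\frac{r-2}{r}&\text{if }\alpha\leq 1/r,\\[2pt] (1-\alpha)\frac{r-2}{r-1}&\text{if }\alpha\geq1/r.\end{cases}\]
For example, when $r=3$, no choice of circulants of any size gives a distance above $O(\sqrt a\,\log^2a)$ (Proposition~\ref{prop:upper}), and distance $\Omega(\sqrt a)$ is reached at constant rate as soon as $z\geq\sqrt a$. We do not determine the exact power of the logarithm.

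\section{Proof strategy}

Let $R=\F_2[X]/(X^z-1)$ and $[b]=\{1,\dots,b\}$. The weight $\wt$ of an element of $R$, or of a vector over $R$, is its total number of monomials. Choose a column in the $j$-th group of $\bM$ and write its support as
\[\{\beta_{ji}+as_{ji}: i\in[r]\},\qquad 0\leq\beta_{ji}<a,\quad 0\leq s_{ji}<z.\]
We call $(j,i)$ an \emph{entry}, $\beta_{ji}$ its \emph{base row} and $s_{ji}$ its \emph{shift}. A word of length $n$ is a pair $(\by,\bx)\in R^a\times R^b$. The coefficient of $X^s$ in $y_\beta$ is the bit of column $\beta+as$ of $\bC$, and the coefficient of $X^s$ in $x_j$ is the bit of the $j$-th chosen column shifted by $as$. The parity checks read
\begin{equation}
\label{eq:checks}
y_{\beta-1}+y_\beta=\sum_{(j,i):\,\beta_{ji}=\beta}X^{s_{ji}}x_j\qquad(0\leq\beta<a),\qquad\text{where }y_{-1}=Xy_{a-1}.
\end{equation}
The following is the quasi-collision principle of \cite{A25}, applied to base rows.

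\begin{proposition}
\label{prop:blocks}
Let $1\leq N\leq a$, and partition $\{0,\dots,a-1\}$ into $N$ intervals, called blocks, of size at most $t=\lceil a/N\rceil$. If a non-zero $\bx\in R^b$ satisfies
\begin{equation}
\label{eq:blocks}
\sum_{j:\,\beta_{ji}\in B}X^{s_{ji}}x_j=0\qquad\text{for every $i\in[r]$ and every block $B$,}
\end{equation}
then $d_{\min}\leq(1+rt)\,\wt(\bx)$.
\end{proposition}
\noindent
\textit{Proof:} Let $y_\beta$ be the sum of the right-hand sides of \eqref{eq:checks} from the start of the block of $\beta$ up to $\beta$. By \eqref{eq:blocks} it vanishes at the end of each block, so $(\by,\bx)$ is a codeword. Each of the at most $r\,\wt(\bx)$ monomials on the right-hand sides contributes to at most $t$ coordinates of $\by$. \qed \\

For the upper bound, we use the fact that $R$ is commutative. To solve \eqref{eq:blocks} it is then enough to find column groups that meet fewer equations than there are groups. We choose them so that the resulting determinants have few terms.

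The outline of the lower bound is as follows. A light codeword involves $w$ column groups whose entries fall into $k\leq rw/2$ short arcs of the base cycle. If the arcs cover a fraction $\rho$ of the cycle, a random code has roughly $b^w\rho^{rw-k}$ such configurations. Each arc gives an equation, and each equation beyond the $w$-th should cost a factor $1/z$ in probability. The extreme cases $k=rw/2$ and $k=w$ then give the two terms of $D$. The difficulty is that $R$ has zero divisors and, for even $z$, nilpotent elements, so that an equation can be much cheaper than this. We localise at a root of $X^z-1$, and show that codewords for which the equations are cheap are correspondingly heavy.

\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Upper bounds}

We begin with a form of the construction of \cite{MD01,SV12} that always gives a non-zero vector.

\begin{lemma}
\label{lem:minors}
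Let $\bA$ be a non-zero matrix over $R$ with $w$ columns and fewer than $w$ rows, all of whose minors have weight at most $W$. Then $\bA\bx=0$ for some $\bx\neq0$ with $\wt(\bx)\leq wW$.
\end{lemma}
\noindent
\textit{Proof:} Take a non-zero minor of the largest possible size $p<w$, and add one column to its submatrix. Let $\bx$ consist of the $p+1$ maximal minors of this $p\times(p+1)$ matrix, each placed at the column it omits, and of zeros elsewhere. Then $\bx\neq0$. Each coordinate of $\bA\bx$ is either a determinant with a repeated row or a minor of size $p+1$, and so it vanishes. \qed

\begin{proposition}
\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:main}, every $z$-quasi-cyclic $(n,m,r)$-structured code has $d_{\min}=O\big((1+a/b^{1/(r-1)})\log^{r-1}a\big)$.
\end{proposition}
\noindent
\textit{Proof:} If $b<8r$ then $a<8r^2$, and Lemma~\ref{lem:minors} applied to the whole system \eqref{eq:checks} gives a codeword of weight $O(1)$. Suppose that $b\geq8r$, and take $N=\min\{a,\lfloor(b/8r)^{1/(r-1)}\rfloor\}$ blocks.

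By the pigeonhole principle, there are blocks $B_3,\dots,B_r$ such that at least $b/N^{r-2}\geq8rN$ indices $j$ satisfy $\beta_{ji}\in B_i$ for all $i\geq3$. Form a bipartite multigraph on two copies of the set of blocks, in which each such $j$ is an edge from the block of $\beta_{j1}$ to the block of $\beta_{j2}$. It has $2N$ vertices and at least $8rN$ edges. Repeatedly deleting vertices of degree less than $4r$ leaves a non-empty subgraph of minimum degree at least $4r$.

In this subgraph, let $U_h$ be the ball of radius $h$ around a fixed root. Some $h\leq\log_2(2N)$ satisfies $|U_{h+1}|\leq2|U_h|$. Then $U_{h+1}$ spans at least $2r|U_h|\geq r|U_{h+1}|$ edges, and at least $r$ of them lie outside a breadth-first spanning tree of $U_{h+1}$. Take $r$ such edges, together with the tree paths from their endpoints to the root. We obtain a connected graph $G$ whose cycle space has dimension $r$. If $G$ has $w$ edges, then it has $w-r+1$ vertices, and $w\leq r(2h+3)=O(\log a)$.

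For $\bx$ supported on the edges of $G$, the system \eqref{eq:blocks} reduces to $w-1$ equations: one for each vertex of $G$, and one for each of $B_3,\dots,B_r$. Its matrix $\bA$ has monomial or zero coefficients. Let us count the non-zero terms in the expansion of a minor of $\bA$. There are at most $w^{r-2}$ ways to assign columns to those of its rows that come from $B_3,\dots,B_r$. It remains to match a given set of edges with a given set of vertices, each edge to one of its endpoints. Such a matching is an orientation of these edges with prescribed in-degrees. The edges on which two such orientations disagree form a subgraph with even degrees, that is, an element of the cycle space of $G$. Hence there are at most $2^r$ matchings, and every minor has weight at most $2^rw^{r-2}$.

Lemma~\ref{lem:minors} gives a non-zero solution with $\wt(\bx)\leq2^rw^{r-1}$, and Proposition~\ref{prop:blocks} concludes. \qed \\

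When $b\geq 8r$, the codeword just constructed has $y_{a-1}=0$. The bound then holds whatever the last block column of $\bC$ is replaced with, and whatever further columns are appended to $\bH$. It therefore applies also to the usual dual-diagonal variants with irregular column weights, with $b$ counting the column groups of weight $r$.

The other upper bound makes no use of quasi-cyclicity. It is a direct consequence of the hypergraph Moore bound, in the following form \cite[Theorem 1.2, with $\rho=1$]{B26}; see \cite{NV08} for even $r$. \emph{For each $r\geq3$ there is a constant $c_r$ such that every $r$-uniform hypergraph with $g\geq r$ vertices and at least $c_rg^{r/2}$ edges contains a non-empty set of $O(\log g)$ edges covering each vertex an even number of times.}

\begin{proposition}
\label{prop:moore}
Every $(n,m,r)$-structured code has $d_{\min}=O\big((1+m/(n-m)^{2/r})\log m\big)$.
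\end{proposition}
\noindent
\textit{Proof:} View the code as $1$-quasi-cyclic, and let $N=\min\{m,\lfloor((n-m)/c_r)^{2/r}/r\rfloor\}$. If $N=0$ then $n=O(1)$ and there is nothing to prove. Otherwise, associate with column $j$ the set of the $r$ pairs $(i,\text{block of }\beta_{ji})$, among $rN$ possible pairs. Either two columns give the same set, or the Moore bound applies. In both cases \eqref{eq:blocks} has a non-zero solution of weight $O(\log m)$, and Proposition~\ref{prop:blocks} concludes. \qed

\subsection*{The random code: notation and definitions}

Split $\{0,\dots,a-1\}$ into consecutive intervals $Q_1,\dots,Q_r$ of size $\lfloor a/r\rfloor$ or $\lceil a/r\rceil$, so that $a/(2r)\leq|Q_i|\leq b$. Split the cycle $\Z_{rb}=\{0,\dots,rb-1\}$, whose elements we call \emph{sockets}, into consecutive intervals $S_1,\dots,S_r$ of size $b$. Fix a non-decreasing map $\phi$ from sockets to base rows that sends each $S_i$ onto $Q_i$, with fibres of size at most $\lceil b/|Q_i|\rceil\leq4rb/a$.

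Choose uniformly random bijections $\sigma_i:[b]\to S_i$ and uniformly random shifts $s_{ji}$, all independently. Entry $(j,i)$ is given the socket $\sigma_i(j)$ and the base row $\beta_{ji}=\phi(\sigma_i(j))$. The resulting matrix $\bM$ has column weight $r$ and row weights between $1$ and $4rb/a$.

A \emph{pattern} consists of a non-empty set $J\subseteq[b]$, a partition of $J\times[r]$ into \emph{classes}, and a bit $\eta_{ji}\in\{0,1\}$ for each $(j,i)\in J\times[r]$. Its \emph{type} is $(w,k)$, where $w=|J|$ and $k$ is the number of classes. Its \emph{matrix} $\bA$ has a row for each class $I$ and a column for each $j\in J$, with
\[A_{Ij}=\sum_{i:\,(j,i)\in I}X^{s_{ji}+\eta_{ji}}\in\F_2[X].\]
Its \emph{width} is the least total size of a family of disjoint arcs of $\Z_{rb}$, one for each class and containing the sockets of that class; it is infinite if there is no such family. The width depends only on the $\sigma_i$, and the matrix only on the shifts. We \emph{restrict} a pattern to a non-empty $J'\subseteq J$ by discarding the other entries, and any class that becomes empty. This does not increase the width.

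Write $z=2^\nu z'$ with $z'$ odd, and let $\F$ be a finite field of characteristic $2$ containing an element $\omega$ of order $z'$. For a power $\zeta$ of $\omega$, let $\val=\val_\zeta$ denote the order of vanishing at $\zeta$, and let $V$ be the ring of those $f\in\F(X)$ with $\val(f)\geq0$. Note that $\val(X^z-1)=2^\nu$. The valuation of a vector is the least valuation of its coordinates. We represent elements of $R$ by polynomials of degree less than $z$.

Given $\zeta$ and a divisor $L$ of $2^\nu$, put
\[\theta_w=L\left(1-(w+1)^{-1/r}\right)\qquad(w\geq0).\]
A \emph{witness} for a pattern with $|J|=w$ is a vector $\bu\in V^J$ such that $\val(\bu)=0$ and $\val(\bA\bu)\geq\theta_w$. The pattern is \emph{$(\zeta,L)$-critical} if it has a witness and none of its restrictions to a proper subset of $J$ has one. Letting the threshold $\theta_w$ increase with $w$ will force the coordinates of a witness to have valuations well below it.

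\subsection*{From codewords to critical patterns}

For $f\in R$, let $\lambda_\zeta(f)=\max\{0,2^\nu-\val_\zeta(f)\}$. We need the following BCH-type bound, in the spirit of the theory of repeated-root cyclic codes \cite{C91}. Here $\ord$ denotes multiplicative order.

\begin{lemma}
\label{lem:bch}
For every non-zero $f\in R$ there is a power $\zeta$ of $\omega$ with $\wt(f)\,\ord(\zeta)\,\lambda_\zeta(f)\geq z$.
\end{lemma}
\noindent
\textit{Proof:} For $0\leq h<2^\nu$, let $f_h$ be the sum of the monomials of $f$ with exponent congruent to $h$ modulo $2^\nu$. The exponents in $f_h$ are distinct modulo $z'$. By the Vandermonde determinant, a non-zero $f_h$ of weight $W$ cannot vanish at all of $\omega,\omega^2,\dots,\omega^W$. So there is a least $p\geq1$ such that $f_h(\omega^p)\neq0$ for some $h$, and every non-zero $f_h$ has weight at least $p$. Take $\zeta=\omega^p$, so that $\ord(\zeta)\geq z'/p$.

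Modulo $Y^{2^\nu}-1=(Y-1)^{2^\nu}$, the polynomial $f(\zeta Y)$ equals $g(Y)=\sum_hf_h(\zeta)Y^h$, which is non-zero. Hence $\lambda=\lambda_\zeta(f)$ is positive, and $(Y-1)^\lambda g(Y)\equiv0$. The cyclic sequence of coefficients of $g$ thus satisfies a linear recurrence of order $\lambda$, and cannot contain $\lambda$ consecutive zeros. At least $2^\nu/\lambda$ of the $f_h$ are therefore non-zero, and $\wt(f)\geq p2^\nu/\lambda\geq z/(\ord(\zeta)\lambda)$. \qed

\begin{lemma}
\label{lem:pattern}
Suppose that $d_{\min}\leq d<a$. Then for some $\zeta$ and $L$ there is a $(\zeta,L)$-critical pattern of width at most $8r^2bdE/m$, where $E=\ord(\zeta)L$.
\end{lemma}
\noindent
\textit{Proof:} Let $(\by,\bx)$ be a non-zero codeword of weight at most $d$. Choose $\zeta$ and a coordinate $f$ of $(\by,\bx)$ so as to maximise $\ord(\zeta)\lambda_\zeta(f)$. Put $\lambda=\lambda_\zeta(f)\geq1$, and let $L$ be the power of $2$ with $L\leq\lambda<2L$. By Lemma~\ref{lem:bch}, every non-zero coordinate has weight at least $z/(2E)$. So at most $2dE/z$ coordinates are non-zero.

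Since $d<a$, some $y_\beta$ is zero. The least valuation of a coordinate is $\mu=2^\nu-\lambda$, and it is attained on $\bx$. Indeed, if $\val(\bx)>\mu$, then \eqref{eq:checks} propagates the inequality $\val(y_\beta)>\mu$ from a zero coordinate all around the cycle, which is a contradiction. Let $J$ be the support of $\bx$.

Cut the cycle of base rows between $\beta$ and $\beta+1$ whenever $y_\beta=0$, and call the pieces \emph{runs}. Partition $J\times[r]$ according to the run containing $\beta_{ji}$. Set $\eta_{ji}=1$ if this run passes from $a-1$ to $0$ after reaching $\beta_{ji}$, and $\eta_{ji}=0$ otherwise. Add the equations \eqref{eq:checks} along a run, multiplying by $X$ those that precede a passage from $a-1$ to $0$. The left-hand sides telescope to zero, and we get $\bA\bx\equiv0$ modulo $X^z-1$. Thus $\bu=\bx/(X-\zeta)^\mu$ satisfies $\val(\bu)=0$ and $\val(\bA\bu)\geq\lambda\geq L$, so it is a witness.

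A run of $p$ rows accounts for $p-1$ non-zero coordinates of $\by$, and at most $r|J|$ runs give rise to a class. These runs therefore contain at most $2rdE/z$ rows in total. Their preimages under $\phi$ are disjoint arcs, of total size at most $(4rb/a)(2rdE/z)=8r^2bdE/m$. Finally, a minimal restriction that has a witness is critical. \qed

\subsection*{Counting critical patterns}

We first deal with the randomness of the sockets.

\begin{lemma}
\label{lem:count}
For $\rho>0$, the expected number of patterns of type $(w,k)$ and width at most $\rho b$ is at most $24^{rw}\,b^w\rho^{rw-k}/w!$.
\end{lemma}
\noindent
\textit{Proof:} There are at most $b^w/w!$ choices for $J$ and $2^{rw}$ choices for the bits $\eta_{ji}$. The sockets of the pattern, together with their partition into classes, are determined by three pieces of data. These are the set of first sockets of the classes along their arcs, the sizes of the classes, and the gaps between successive sockets of a class. The gaps are $rw-k$ positive integers with sum at most $\rho b$. The number of possibilities is thus at most
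\[\frac{(rb)^k}{k!}\cdot2^{rw}\cdot\frac{(\rho b)^{rw-k}}{(rw-k)!}\leq\left(\frac{12b}{w}\right)^{rw}\rho^{rw-k},\]
where we used $k!\,(rw-k)!\geq(rw)!/2^{rw}\geq(rw/6)^{rw}$. The entries of $J\times[r]$ occupy a prescribed set of sockets with probability at most $\binom bw^{-r}\leq(w/b)^{rw}$. Multiplying these bounds gives the result. \qed \\

We now turn to the shifts. In the next two lemmas $\zeta$ and $L$ are fixed, and $E=\ord(\zeta)L$. We use the elementary inequality $(w+1)^w\leq3^ww!$.

\begin{lemma}
\label{lem:profile}
Let $\bu$ be any witness for a critical pattern of type $(w,k)$, and put $\ell_j=\theta_w-\val(u_j)$. Then
\begin{equation}
\label{eq:profile}
0<\ell_j\leq L\quad\text{for all }j\in J,\qquad\text{and}\qquad\prod_{j\in J}\frac{L}{\ell_j}\leq(3r)^w(w+1)^{w/r}.
\end{equation}
Moreover, every class has at least two entries, so that $k\leq rw/2$.
\end{lemma}
\noindent
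\textit{Proof:} Order $J$ so that $0=\val(u_{j_0})\leq\dots\leq\val(u_{j_{w-1}})$. If $\val(u_{j_h})\geq\theta_h$ for some $1\leq h<w$, then $(u_{j_0},\dots,u_{j_{h-1}})$ is a witness for a proper restriction, which is excluded. Since $\theta_0=0$, we have $\val(u_{j_h})\leq\theta_h$ for all $0\leq h<w$. By the mean value theorem,
\[\ell_{j_h}\geq\theta_w-\theta_h\geq\frac Lr\,(w-h)(w+1)^{-1-1/r}>0.\]
The product in \eqref{eq:profile} is therefore at most $r^w(w+1)^{w+w/r}/w!\leq(3r)^w(w+1)^{w/r}$. A class consisting of a single entry $(j,i)$ would give a coordinate of $\bA\bu$ of valuation $\val(u_j)<\theta_w$, which is impossible. \qed

\begin{lemma}
\label{lem:shifts}
A fixed pattern of type $(w,k)$ with $k\geq w\geq2$ is critical with probability at most $(18r)^{rw}\,w!\,E^{-(k-w+1)}$.
\end{lemma}
\noindent
\textit{Proof:} For a set $F$ of $w-1$ rows of $\bA$ that are independent over $\F(X)$, define $\bu^F$ as follows. Take the vector of the $w$ maximal minors of these rows, each placed at the column it omits, and divide it by the power of $X-\zeta$ that makes its valuation zero. This vector depends only on the shifts of the entries in the classes of $F$.

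We claim that if the pattern is critical, then some $\bu^F$ is a witness. Any $w-1$ columns of $\bA$ are independent, since a dependency could be scaled to a witness for a proper restriction. So the least valuation $\kappa$ of a minor of size $w-1$ is finite. Let $F$ be the rows of a minor that attains it. Take a witness $\bu$ and an index $j$ with $\val(u_j)=0$. In any $w\times w$ submatrix of $\bA$, replace column $j$ by the corresponding part of $\bA\bu$. This multiplies the determinant by $u_j$, and expanding along the new column shows that every minor of size $w$ has valuation at least $\theta_w+\kappa$. Each coordinate of $\bA\bu^F$ is either zero or such a minor divided by $(X-\zeta)^\kappa$. The claim follows.

Now fix one of the at most $2^k$ sets $F$, and reveal the shifts in its classes. By Lemma~\ref{lem:profile}, we need only consider outcomes in which $\bu^F$ is defined and satisfies \eqref{eq:profile}. In each of the other $k-w+1$ classes $I$, pick an entry $(j,i)$ and reveal all shifts but $s_{ji}$. If two distinct values $s,s'$ of $s_{ji}$ both give $\val((\bA\bu^F)_I)\geq\theta_w$, then subtracting yields
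\[\val(X^{s-s'}-1)\geq\ell_j>0.\]
The left-hand side is zero unless $\ord(\zeta)$ divides $s-s'$, in which case it is the largest power of $2$ dividing $s-s'$. Let $L'$ be the least element of $\{1,2,4,\dots\}$ with $L'\geq\ell_j$. Then $\ord(\zeta)L'$ divides $s-s'$, and it divides $z$ because $L'\leq L$. So the condition on $I$ holds with probability at most
\[\frac1{\ord(\zeta)L'}\leq\frac1E\cdot\frac L{\ell_j}.\]
Distinct classes involve independent shifts, each $j$ is picked at most $r$ times, and $L/\ell_j\geq1$. By \eqref{eq:profile}, the total probability is at most
\[2^k(3r)^{rw}(w+1)^wE^{-(k-w+1)}.\]
We conclude with $k\leq rw$ and $(w+1)^w\leq3^ww!$. \qed \\

We can now assemble the two halves of the theorem. \\

\noindent
\textit{Proof of Theorem~\ref{thm:main}:}
Part (i) follows from Propositions~\ref{prop:upper} and~\ref{prop:moore}. For part (ii), let $0<\epsilon<1$ be small in terms of $r$, and let $d=\epsilon D/(8r^2)<a$. We show that the random code has $d_{\min}\leq d$ with probability $O(\epsilon^2)$.

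By Lemma~\ref{lem:pattern}, it suffices to bound the probability that for some $(\zeta,L)$ there is a critical pattern of width at most $\rho_Eb$, where $E=\ord(\zeta)L$ and $\rho_E=\epsilon DE/m$. The integer $E$ divides $z$. It determines $L$ and $\ord(\zeta)$, so it corresponds to at most $E$ pairs $(\zeta,L)$. Put $T=z/E$, so that $\rho_E=\epsilon D/(aT)\leq\epsilon$. The two terms in the definition of $D$ give
\begin{equation}
\label{eq:two}
b\rho_E^{\,r-1}\leq\left(\frac\epsilon T\right)^{r-1}\leq\frac\epsilon T
\qquad\text{and}\qquad
b\rho_E^{\,r/2}E^{1-r/2}=bE\left(\frac{\epsilon D}m\right)^{r/2}\leq\frac\epsilon T.
\end{equation}
By Lemma~\ref{lem:profile}, we need only consider types $(w,k)$ with $k\leq rw/2$. Let $K=(432r)^r$.

\emph{Case $w=1$.} Whatever $E$ is, the width is at most $\rho_zb$, and each class has at least two entries. These have their sockets in different intervals $S_i$. So for every $i$, the socket $\sigma_i(j)$ of the single index $j\in J$ lies among the first or the last $\rho_zb$ sockets of $S_i$. This happens for some $j$ with probability at most $b(2\rho_z)^r\leq(2\epsilon)^r$.

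\emph{Case $w\geq2$ and $k<w$.} Fix $E$. We ignore criticality, so no union over $\zeta$ is needed. By Lemma~\ref{lem:count} and \eqref{eq:two}, a pattern of type $(w,k)$ and width at most $\rho_Eb$ exists with probability at most
\[24^{rw}\big(b\rho_E^{\,r-1}\big)^w\leq(K\epsilon/T)^w.\]

\emph{Case $2\leq w\leq k\leq rw/2$.} Fix $E$. For a given pattern, width and criticality are independent. We multiply the bounds of Lemmas~\ref{lem:count} and~\ref{lem:shifts}, and sum over the at most $E$ pairs $(\zeta,L)$. The probability is at most
\[K^w\,b^w\rho_E^{\,rw-k}E^{w-k}.\]
This expression is monotone in the real variable $k$. At $k=w$ and at $k=rw/2$ it is at most $(K\epsilon/T)^w$, by the first and the second part of \eqref{eq:two} respectively. The same bound therefore holds throughout the range.

Summing over all $E$, $w$ and $k$, we obtain
\[\Pr[d_{\min}\leq d]\leq(2\epsilon)^r+\sum_{T\geq1}\sum_{w\geq2}rw\left(\frac{K\epsilon}T\right)^w=O(\epsilon^2)\]
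whenever $K\epsilon\leq1/2$. For a sufficiently small $\epsilon$ depending only on $r$, this is less than $1$, and some code of the ensemble has $d_{\min}>\epsilon D/(8r^2)$. \qed

\end{document}
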